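# The Price of Semantic Coherence in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) returns a set of labels that contains the true one with a prescribed probability. When labels are grouped into superclasses, such a set is judged both by its size and by the number of groups it meets. A class-similarity penalty is known to improve both metrics. We ask whether one predictor can be nearly *optimal* for both. For groups of at most $K$ classes, the best factor that can be guaranteed is exactly $(1+\sqrt K)/2$. In contrast, standard scores with any class-similarity penalty can lose a factor $K$, even with a perfect classifier. For a hierarchy with $L$ levels, the exact factor is $(K-1)/(L(K^{1/L}-1))$. We then allow $c$ times the miscoverage of the benchmarks, and determine the price exactly for two levels and within a factor of two for all $K$, $L$ and $c$. It grows as $K^{\varphi}$, where $\varphi$ is the largest fraction below $1/c$ with denominator at most $L$. The upper bounds come from black-box combinations of conformal predictors and retain finite-sample coverage.

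## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any classifier into a set-valued predictor with a distribution-free coverage guarantee. Since all conformal methods share this guarantee, they are compared by how informative their sets are. The usual measure is the expected size. It is minimized by thresholding the true class probabilities, the rule behind the LAC score (Sadinle et al., 2019).

Size is not the only concern when classes form semantic groups. Three diagnoses with a common treatment are easier to act on than three with different treatments. Fargion, Dabah and Tirer (2026) therefore also measure the expected number of superclasses in the set. They penalize labels that are dissimilar to the top prediction, and find that this lowers both metrics.

Improving two metrics over a baseline does not tell us whether their minima are compatible. Suppose that a predictor must cover one of two equally likely events. The first is spread evenly over the four classes of one group, and the second over two classes from different groups. Either choice loses a factor $2$ in one metric, and a coin flip loses $3/2$ in both.

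We call the worst unavoidable loss the *price of coherence*. This paper determines it, for a single partition and for hierarchies of any depth.

**Summary of contributions.** Let $K$ be the largest group size and $L$ the number of levels, counting the classes themselves.

- At equal coverage, the price is exactly $\frac{K-1}{L(K^{1/L}-1)}$, and it is attained by a mixture with explicit weights.
- For $L=2$ this equals $(1+\sqrt K)/2$, whereas penalties anchored at the top prediction cannot guarantee less than $K$. A one-parameter modification of LAC attains the optimal factor.
- When miscoverage may grow by a factor $c$, we determine the price within a factor $2-1/K$ for all parameters, and exactly for $L=2$.
- The exponent of $K$ is a staircase in $c$, with a step at each Farey fraction of order $L$. For unbounded depth, the price is of order $(K^{1/c}-1)/\ln K^{1/c}$.

## 2 Related Work

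**Class similarity and set costs.** Fargion et al. (2026) prove that their binary penalty adds no group to a set containing the top label, and characterize when a small penalty reduces the size. Cortes-Gomez et al. (2025) design scores for a user-specified cost, such as the number of categories met. Bach (2025) treats a general submodular size, and Wang et al. (2025) derive a score for a combination of size and non-singleton probability. These three works optimize one scalar cost. They do not bound the distance to several optima at once.

**Hierarchical CP.** Mortier et al. (2025) and den Hengst et al. (2025) trade size against the number of tree nodes used to describe a set. Pérez-Jove et al. (2026) observe empirically that projecting a leaf-level set upward is less efficient at coarse levels than calibrating each level separately. Our results say how much of such a loss is unavoidable. Baheri and Amiri Shahbazi (2025) intersect one predictor per scale, which gives price $1$ at $c=L$. We show that no smaller $c$ gives a price bounded in $K$.

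**Merging prediction sets.** Our combination rule is the randomized weighted vote of Gasparin and Ramdas (2024), with a general threshold. At $c=2$, their Theorem 2.13 bounds its size by twice the weighted average size of the inputs. By our Theorem 4.3, a bound of that form cannot certify a price below order $K/\ln K$ in deep hierarchies. We show that suitable weights achieve order $\sqrt K/\ln K$, and that no predictor does better.

**Simultaneous approximation.** One solution for several objectives is a classical goal in scheduling (Stein and Wein, 1997), network design (Goel and Estrin, 2005) and facility location (Han et al., 2023). Choosing probabilities that equalize several ratios, as in Proposition 4.1, is a standard device in competitive analysis (El-Yaniv et al., 2001).

**Summary.** Earlier work supplies the metrics, the optimal rule for a single cost, and the voting scheme. We know of no earlier upper or lower bound on simultaneous optimality across label levels, beyond the intersection and averaging bounds above.

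## 3 Preliminaries on Conformal Prediction

Let $(X,Y)$ take values in $\mathcal X\times[C]$, and write $\pi_y(x)=\mathbb P(Y=y\mid X=x)$. A classifier outputs a probability vector $\hat\pi(x)$ with top label $\hat y(x)$.

A *predictor* $\mathcal C$ maps $x$ to a subset of $[C]$. It may depend on calibration data and auxiliary randomness, both independent of $(X,Y)$. It is *$\alpha$-valid* if $\mathbb P(Y\notin\mathcal C(X))\le\alpha$. With i.i.d. data, split CP produces an $\alpha$-valid predictor from any fixed score function (Vovk et al., 2005).

Fix integers $K,L\ge2$. A *$(K,L)$-hierarchy* is a sequence of $L$ partitions of $[C]$, each refining or equal to the previous one. The groups at level $1$ have at most $K$ classes, and those at level $L$ are singletons. Let $|S|_\ell$ be the number of level-$\ell$ groups that meet $S$. Then
$$|S|_1\le|S|_2\le\dots\le|S|_L=|S|\le K|S|_1. \tag{1}$$
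Put $N_\ell(\mathcal C)=\mathbb E|\mathcal C(X)|_\ell$. For $L=2$, these are the two metrics of Fargion et al. (2026).

Let $N^*_\ell(\alpha)$ be the minimum of $N_\ell$ over $\alpha$-valid predictors. It is at least $1-\alpha$. By the Neyman–Pearson lemma, it is attained by including every level-$\ell$ group whose conditional probability exceeds a threshold, with ties randomized.

**Definition 3.1.** For $c\ge1$, the *price of coherence* is
$$R_{K,L}(c)=\sup\ \inf_{\mathcal C\ c\alpha\text{-valid}}\ \max_{\ell\in[L]}\frac{N_\ell(\mathcal C)}{N^*_\ell(\alpha)}.$$
The supremum is over all $C$, all $(K,L)$-hierarchies, all distributions and all $\alpha\in(0,1/c)$.

Throughout, we use the convex decreasing function
$$\psi(t)=\frac{K^{1-t}-1}{K-1},\qquad 0\le t\le1 .$$

## 4 The Price of Coherence at Equal Coverage

We start with $c=1$. Proofs are deferred to Appendix A.

**An explicit mixture serves all levels.** The construction applies to any family of $\alpha$-valid predictors, for example a finite list of conformal methods.

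**Proposition 4.1.** *In such a family, let $\mathcal A_\ell$ minimize $N_\ell$. Put $a_\ell=N_\ell(\mathcal A_\ell)$, $a_{L+1}=Ka_1$, and*
$$Z=\sum_{\ell=1}^L\Big(\frac{a_{\ell+1}}{a_\ell}-1\Big),\qquad w_\ell=\frac1Z\Big(\frac{a_{\ell+1}}{a_\ell}-1\Big).$$
*The predictor $\mathcal M$ that uses $\mathcal A_\ell$ with probability $w_\ell$ is $\alpha$-valid, and for every level $j$,*
$$\frac{N_j(\mathcal M)}{a_j}\le\frac{K-1}{Z}\le\frac{K-1}{L(K^{1/L}-1)} .$$

**No predictor has a better guarantee.** We state the lower bound for general $c$, since Section 5 needs it too.

**Lemma 4.2.** *Let $1\le k<n\le L$ be integers, $1\le c<n/k$ and $0<\alpha\le k/n$. There is a sequence of distributions and $(K,L)$-hierarchies on which every $c\alpha$-valid predictor satisfies*
$$\max_\ell\frac{N_\ell(\mathcal C)}{N_\ell^*(\alpha)}\ge\frac{1-ck/n}{\psi(k/n)}-o(1).$$

Apply Proposition 4.1 to the family of all $\alpha$-valid predictors, and Lemma 4.2 with $(k,n,c)=(L-1,L,1)$. The two bounds coincide.

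**Theorem 4.3.** *For all $K,L\ge2$,*
$$R_{K,L}(1)=\frac{K-1}{L(K^{1/L}-1)} .$$
*The value is the same if $\alpha\in(0,1/2]$ is held fixed. It equals $(1+\sqrt K)/2$ for $L=2$ and increases to $(K-1)/\ln K$ as $L\to\infty$.*

**Class-similarity penalties cannot attain this price.** For the rest of the section, let $L=2$. Call a predictor *anchored* if it has the form $\{y:\hat\pi_y(x)\ge t_y\}$, where the thresholds depend on $x$ only through $\hat y(x)$ and the sorted entries of $\hat\pi(x)$. The thresholds may depend arbitrarily on $y$, the calibration data and the auxiliary randomness.

LAC, APS (Romano et al., 2020), RAPS (Angelopoulos et al., 2021) and SAPS (Huang et al., 2024) are anchored. They remain so after adding any penalty $\lambda d(y,\hat y(x))$. This covers both variants of Fargion et al. (2026), with any similarity matrix and any $\lambda$.

**Proposition 4.4.** *Fix $\alpha\in(0,1)$ and let $\hat\pi=\pi$. There is a sequence of problems with groups of size $K$ on which:*

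1. *some $\alpha$-valid predictor is within a factor $1+o(1)$ of both optima;*
2. *every $\alpha$-valid anchored predictor has $N_1\ge(K-o(1))N_1^*(\alpha)$.*

By (1), the size-optimal rule already has $N_1\le N_2^*\le KN_1^*$. So in the worst case a penalty gains nothing.

**A capped score does attain it.** An anchored rule cannot tell whether the other members of a label's group are also plausible. To supply this information, let $g(y)$ be the group of $y$ and define
$$r_\lambda(x,y)=\min\Big\{\hat\pi_y(x),\ \max_{\emptyset\ne S\subseteq g(y)}\frac{\sum_{y'\in S}\hat\pi_{y'}(x)}{|S|+\lambda}\Big\},\qquad\lambda\ge0 .$$
The score $1-r_\lambda$ needs one sort per group and equals LAC at $\lambda=0$. It is the Lagrangian rule (cf. Bach, 2025) for the cost $|S|+\lambda|S|_1$, written in closed form. Its conformal sets are valid for any classifier. To compare them with the optimum, we make two assumptions.

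**Assumption 1.** $\hat\pi=\pi$.

**Assumption 2.** For each $\lambda$, the variable $r_\lambda(X,Y)$ has no atoms. The set $\mathcal C_\lambda(x)=\{y:r_\lambda(x,y)\ge t_\lambda\}$ uses a population threshold with coverage exactly $1-\alpha$.

**Proposition 4.5.** *Under Assumptions 1–2, suppose that some $\alpha$-valid predictor has $N_1\le b_1$ and $N_2\le b_2$, where $b_1>N_1^*(\alpha)$. Then so does $\mathcal C_\lambda$ for some $\lambda\ge0$. In particular, some $\mathcal C_\lambda$ is within a factor $(1+\sqrt K)/2$ of both optima.*

**Discussion.** The price depends on the size of the groups but not on their number. It is also unrelated to estimation error, since Lemma 4.2 applies to predictors that know the distribution. Proposition 4.4 is a worst-case statement, so it does not contradict the gains measured by Fargion et al. (2026). It shows that a better similarity matrix cannot by itself give a better guarantee.

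## 5 Extension to Relaxed Coverage

Intersecting the $L$ optimal predictors gives price $1$ at $c=L$. We now determine what happens between $c=1$ and $c=L$. Equivalently, one may keep the target miscoverage and compare with optima at a level $c$ times stricter.

Let $\mathcal A_1,\dots,\mathcal A_L$ be any $\alpha$-valid predictors, $w$ a probability vector, and $U$ an independent uniform variable on $(0,1)$. Following Gasparin and Ramdas (2024), define the vote
$$\mathcal V_w(x)=\Big\{y:\ c\sum_{\ell=1}^L w_\ell\,\mathbb I\{y\notin\mathcal A_\ell(x)\}<U\Big\}.$$
It is $c\alpha$-valid, because $\mathbb P(U\le z)\le z$ for $z\ge0$.

The difficulty is to find one $w$ that serves every level. The answer involves
$$\Phi=\Phi_{K,L}(c)=\max_{0\le k<n\le L}\frac{1-ck/n}{\psi(k/n)},$$
where $k$ and $n$ are integers. Taking $k=0$ shows that $\Phi\ge1$.

**Lemma 5.1.** *For any $\mu_1,\dots,\mu_L>0$ there is a probability vector $w$ such that*
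$$\Big(1-c\sum_{\ell\notin T}w_\ell\Big)\sum_{\ell=1}^L\mu_\ell b_\ell\ \le\ \Phi\sum_{\ell\in T}\mu_\ell b_\ell \tag{2}$$
*for all $T\subseteq[L]$ and all $0<b_1\le\dots\le b_L\le Kb_1$.*

Here $T$ is the set of predictors that include a given label, and $b_\ell$ is the label's cost at level $\ell$. The lemma charges the cost incurred by the vote to the predictors that voted for the label.

**Theorem 5.2.** *Let $c\ge1$. For any $\alpha$-valid $\mathcal A_1,\dots,\mathcal A_L$ there is a $w$ such that*
$$N_\ell(\mathcal V_w)\le(2-1/K)\,\Phi\,N_\ell(\mathcal A_\ell)\qquad\text{for all }\ell .$$
*Moreover,*
$$\Phi_{K,L}(c)\ \le\ R_{K,L}(c)\ \le\ (2-1/K)\,\Phi_{K,L}(c).$$

**Corollary 5.3.**

1. *Fix $L$ and $c$, and let $\varphi$ be the largest fraction strictly below $1/c$ with denominator at most $L$. Then $R_{K,L}(c)=\Theta(K^{\varphi})$ as $K\to\infty$. In particular, the price is bounded in $K$ if and only if $c\ge L$.*
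2. *For all $K$ and $c$, with $\Lambda=(K^{1/c}-1)/\ln K^{1/c}$,*
$$\Lambda/e\le\sup_LR_{K,L}(c)\le2\Lambda .$$

For a single partition we can remove the constant factor.

**Theorem 5.4.** *For $1\le c\le2$,*
$$R_{K,2}(c)=\frac{1+\sqrt{1+(K-1)(2-c)^2}}{2},$$
*and the upper bound is attained by a vote.*

**Discussion.** The fractions arise because (1) closes the levels into a circle. Place level $\ell$ at $\log_KN_\ell^*$ on a circle of circumference one. The optimal predictor for level $\ell$ loses at most $K^d$ at level $j$, where $d$ is the forward distance from $j$ to $\ell$. The proof of Lemma 5.1 reduces the worst case to a cycle that visits $n\le L$ levels and winds $k$ times around such a circle. Its mean step $k/n$ is the exponent.

Part 2 of the corollary also shows that intersection is wasteful in deep hierarchies. With $c=\ln K$ and $K\ge3$, the price is at most $2(e-1)$, however many levels there are.

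**Remark (choosing the weights).** Coverage is unaffected if the weights are chosen on a separate split. Proposition 4.1 needs only $L$ averages. For the vote, $N_\ell(\mathcal V_w)$ is convex in $w$ by (4) below, and minimizing the largest empirical ratio is a linear program. It needs only unlabeled inputs once the base sets are available. Our efficiency bounds are stated for the population weights.

## 6 Numerical Illustration

We ran no new experiments. This section evaluates the formulas and compares them with published measurements.

**Values of the price.** Living-17 has $K=4$ and CIFAR-100 has $K=5$.

| $K$ | Anchored rules, $L=2$ | $R_{K,2}(1)$ | $R_{K,2}(1.5)$ | $R_{K,3}(1)$ | $\sup_L R_{K,L}(1)$ |
|---|---|---|---|---|---|
| 4 | 4 | 1.50 | 1.16 | 1.70 | 2.16 |
| 5 | 5 | 1.62 | 1.21 | 1.88 | 2.49 |
| 100 | 100 | 5.50 | 3.04 | 9.06 | 21.50 |

**The staircase.** For $L=4$, the exponent in Corollary 5.3 is as follows.

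| $c$ | $[1,\frac43)$ | $[\frac43,\frac32)$ | $[\frac32,2)$ | $[2,3)$ | $[3,4)$ | $[4,\infty)$ |
|---|---|---|---|---|---|---|
| $\varphi$ | $3/4$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ | $0$ |

**Comparison with reported results.** Consider CIFAR-100 with ResNet50, LAC and $\alpha=0.05$ in Table 1 of Fargion et al. (2026). Their superclass-level method has $(N_1,N_2)=(1.36,6.80)$, and their model-specific penalty has $(1.83,2.92)$. Each is the best reported method in one metric, and they lose factors $2.33$ and $1.35$ in the other. Proposition 4.1 guarantees a mixture within $1.62$ of both best values. Using the first method with probability $0.2$ gives $(1.74,3.70)$, which is within $1.28$ of both.

## 7 Conclusion

We determined how close one prediction set can come to being optimal at every level of a label hierarchy. The answer is exact at equal coverage, and at every relaxation for a single partition. For $L\ge3$ and $1<c<L$, a factor below two remains open. Theorem 5.4 shows that $\Phi$ is not always the exact value. Our lower bounds use many classes and large sets, so it would also be useful to measure the price, and the capped score, on real taxonomies.

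## References

- Angelopoulos, A., Bates, S., Malik, J., Jordan, M. (2021). Uncertainty sets for image classifiers using conformal prediction. *ICLR*.
- Bach, F. (2025). A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142.
- Baheri, A., Amiri Shahbazi, M. (2025). Multi-scale conformal prediction: A theoretical framework with coverage guarantees. arXiv:2502.05565.
- Cortes-Gomez, S., Patiño, C., Byun, Y., Wu, Z. S., Horvitz, E., Wilder, B. (2025). Utility-directed conformal prediction. *ICLR*. arXiv:2410.01767.
- den Hengst, F., Blin, I., Mohammadi, M., Shah, S. I. H., Younesian, T. (2025). Hierarchical conformal classification. arXiv:2508.13288.
- El-Yaniv, R., Fiat, A., Karp, R., Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*.
- Fargion, A., Dabah, L., Tirer, T. (2026). Enhancing conformal prediction via class similarity. *ICML*. arXiv:2511.19359.
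- Gasparin, M., Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
- Goel, A., Estrin, D. (2005). Simultaneous optimization for concave costs. *Algorithmica*.
- Han, Y., Jerrett, C., Anshelevich, E. (2023). Optimizing multiple simultaneous objectives for voting and facility location. *AAAI*.
- Huang, J., et al. (2024). Conformal prediction for deep classifier via label ranking. *ICML*.
- Mortier, T., Javanmardi, A., Sale, Y., Hüllermeier, E., Waegeman, W. (2025). Conformal prediction in hierarchical classification with constrained representation complexity. arXiv:2501.19038.
- Pérez-Jove, R., Simeone, O., Pazos, A., Vázquez-Naya, J. (2026). Reliable hierarchical operating system fingerprinting via conformal prediction. arXiv:2602.12825.
- Romano, Y., Sesia, M., Candès, E. (2020). Classification with valid and adaptive coverage. *NeurIPS*.
- Sadinle, M., Lei, J., Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.
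- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Stein, C., Wein, J. (1997). On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters*.
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, T., Sun, Y., Dobriban, E. (2025). Singleton-optimized conformal prediction. arXiv:2509.24095.

## Appendix A Proofs

We use two standard facts.

- **Minimax theorem** (Sion, 1958). If $f(w,\gamma)$ is continuous on a product of two simplices, convex in $w$ and linear in $\gamma$, then $\min_w\max_\gamma f=\max_\gamma\min_w f$.
- **Cycle decomposition.** A nonnegative flow on a finite directed multigraph, with inflow equal to outflow at each vertex, is a nonnegative combination of simple cycles, loops included.

### A.1 Proof of Proposition 4.1

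By (1) and minimality, $a_\ell\le N_\ell(\mathcal A_{\ell+1})\le a_{\ell+1}$ for $\ell<L$, and $a_L\le N_L(\mathcal A_1)\le Ka_1$. So the ratios $a_{\ell+1}/a_\ell$ are at least $1$. Their product is $K$, and the AM–GM inequality gives $Z\ge L(K^{1/L}-1)>0$. Thus $w$ is a probability vector, and $\mathcal M$ is $\alpha$-valid.

Again by (1), $N_j(\mathcal A_\ell)\le a_\ell$ for $\ell\ge j$, and $N_j(\mathcal A_\ell)\le Ka_\ell$ for $\ell<j$. Since $w_\ell a_\ell=(a_{\ell+1}-a_\ell)/Z$, the sums telescope:
$$N_j(\mathcal M)\le\frac{(Ka_1-a_j)+K(a_j-a_1)}{Z}=\frac{K-1}{Z}\,a_j .\qquad\square$$

### A.2 Proof of Lemma 4.2

We build $n$ levels and repeat the last one if $n<L$. Let $X$ be constant, and let $m\to\infty$.

For $i\in[n]$, take a block $B_i$ of $K\lceil mK^{i/n}\rceil$ equally likely classes, with total probability $\alpha/k$. At the levels $\ell<i$, divide $B_i$ into fixed groups of size $K$. At the levels $\ell\ge i$, divide it into singletons. One further class, a singleton at every level, has probability $1-n\alpha/k$. With $\sigma_\ell=mK^{1+\ell/n}$,
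$$|B_i|_\ell=(1+o(1))\,\sigma_\ell K^{-j/n},\qquad j=(\ell-i)\bmod n\in\{0,\dots,n-1\}.$$

Omitting any $k$ blocks is $\alpha$-valid. Omitting those with $j<k$ gives
$$N^*_\ell(\alpha)\le(1+o(1))\,\sigma_\ell\sum_{j=k}^{n-1}K^{-j/n}.$$

Now let $\mathcal C$ be $c\alpha$-valid, and let $x_i$ be the expected fraction of $B_i$ that it contains. Validity gives $\sum_ix_i\ge n-ck$. At each level, the groups inside $B_i$ have equal size, so $N_\ell(\mathcal C)\ge\sum_ix_i|B_i|_\ell$. Averaging over the levels,
$$\frac1n\sum_{\ell=1}^n\frac{N_\ell(\mathcal C)}{\sigma_\ell}\ge(1-o(1))\Big(1-\frac{ck}n\Big)\sum_{j=0}^{n-1}K^{-j/n}.$$
Some level is at least the average. The claim follows because $\sum_{j=k}^{n-1}K^{-j/n}\big/\sum_{j=0}^{n-1}K^{-j/n}=\psi(k/n)$. $\square$

### A.3 Proof of Proposition 4.4

Take $m^2$ ordinary groups and one further group containing a class $y_0$, all of size $K$. The input $X$ selects $m$ ordinary groups uniformly at random, which we call *full*. Independently, it marks one uniformly random class in every ordinary group.

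Put $a=\alpha/m^2$ and $a'=\alpha/(m^2-m)$. Given $X$:

- each class of a full group has probability $a$;
- the marked class of each other ordinary group has probability $a'$;
- $y_0$ has probability $1-\alpha-mKa$, and all remaining classes have probability $0$.

For large $m$, the top label is always $y_0$. The sorted probability vector is constant.

The ordinary groups have total probability $\alpha+mKa$, so an $\alpha$-valid predictor covers at least $mKa$ of it. No ordinary class has conditional probability above $a'$. Hence $N_2^*\ge mKa/a'=K(m-1)$, and $N_1^*\ge m-1$ by (1). The set consisting of $y_0$ and the full groups is $\alpha$-valid, with $N_1=m+1$ and $N_2=Km+1$. This proves part 1.

For an anchored predictor, condition on the calibration data and the auxiliary randomness. The thresholds are then constants. Suppose that $k$ classes of an ordinary group have $t_y\le a'$. The set meets this group with probability at least $(1-1/m)k/K$. The probability that it covers inside the group is at most
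$$\frac1m\,ka+\Big(1-\frac1m\Big)\frac kK\,a'=ka\Big(\frac1m+\frac1K\Big).$$
So the covered probability is at most $a\frac{m+K}{m-1}$ times the probability of meeting the group. Summing over the groups and removing the conditioning gives $mKa\le a\frac{m+K}{m-1}N_1$. Since $N_1^*\le m+1$, part 2 follows. $\square$

### A.4 Proof of Proposition 4.5

Fix $x$ and $t>0$, and maximize $\sum_{y\in S}(\pi_y(x)-t)-t\lambda|S|_1$ over $S\subseteq[C]$. The problem separates over the groups. A group has a nonempty subset of nonnegative value exactly when the maximum in the definition of $r_\lambda$ is at least $t$. In that case, its labels with $\pi_y(x)\ge t$ form a best subset. Thus $\{y:r_\lambda(x,y)\ge t\}$ is a maximizer.

Take $t=t_\lambda\in(0,1]$ and average over $X$. For every $\alpha$-valid $\mathcal B$ we obtain
$$N_2(\mathcal C_\lambda)+\lambda N_1(\mathcal C_\lambda)\le N_2(\mathcal B)+\lambda N_1(\mathcal B). \tag{3}$$
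In particular, $N_1(\mathcal C_\lambda)\le N_1^*+C/\lambda<b_1$ for large $\lambda$.

Next we show that $N_1(\mathcal C_\lambda)$ is continuous in $\lambda$. Let $\lambda_i\to\lambda$, and consider any subsequence along which $t_{\lambda_i}$ converges, say to $t$. The score is continuous in $\lambda$ and has no atoms, so $\mathbb P(r_\lambda(X,Y)\ge t)=1-\alpha$. Hence $t>0$, and $r_\lambda(X,Y)$ almost surely avoids the closed interval between $t$ and $t_\lambda$. The same holds for each $r_\lambda(X,y)$, because $\pi_y(X)\ge r_\lambda(X,y)$. Along the subsequence, therefore, $\mathcal C_{\lambda_i}(X)=\mathcal C_\lambda(X)$ eventually, almost surely. Bounded convergence gives continuity.

Let $\mathcal B$ meet the two targets. If $N_1(\mathcal C_0)\le b_1$, take $\lambda=0$. Otherwise, choose $\lambda$ with $N_1(\mathcal C_\lambda)=b_1$. In both cases (3) gives $N_2(\mathcal C_\lambda)\le b_2$. The last claim follows from Proposition 4.1. $\square$

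### A.5 Proof of Lemma 5.1

**Step 1: reduction to step vectors.** For $i\in[L]$, let $v^i_\ell=1/K$ for $\ell<i$ and $v^i_\ell=1$ for $\ell\ge i$. Every admissible $b$ is a nonnegative combination of these vectors:
$$b=\frac{Kb_1-b_L}{K-1}\,v^1+\sum_{i=2}^L\frac{K(b_i-b_{i-1})}{K-1}\,v^i .$$
Since (2) is linear in $b$, it suffices to treat $b=v^i$.

Extend $\mu$ to $\mathbb Z$ by $\mu_{\ell+L}=\mu_\ell/K$, and read membership in $T$ modulo $L$. Put
$$h_i=\sum_{\ell=i}^{i+L-1}\mu_\ell,\qquad m_i(T)=\frac1{h_i}\sum_{\ell=i}^{i+L-1}\mu_\ell\,\mathbb I\{\ell\in T\}.$$
For $b=v^i$, inequality (2) becomes $1-c\sum_{\ell\in[L]\setminus T}w_\ell\le\Phi\,m_i(T)$.

We have $h_{i+L}=h_i/K$ and $h_i-h_{i+1}=(1-1/K)\mu_i>0$. For $i\le j\le i+L$, put $t_{ij}=\log_K(h_i/h_j)\in[0,1]$. Telescoping gives
$$\frac1{h_i}\sum_{\ell=j}^{i+L-1}\mu_\ell=\frac{h_j-h_i/K}{(1-1/K)h_i}=\psi(t_{ij}).$$

**Step 2: duality.** Apply the minimax theorem to the payoff $1-c\,\mathbb I\{\ell\notin T\}-\Phi\,m_i(T)$, where the minimizer chooses $\ell$ and the maximizer chooses $(i,T)$. It then suffices to prove, for every random pair $(I,T)$ with $I\in[L]$, that
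$$\Phi\,\mathbb E\,m_I(T)\ge1-c\delta,\qquad\text{where }\delta=\max_\ell\mathbb P(\ell\notin T).$$

**Step 3: rearrangement.** Let $F_\ell=\mathbb P(I\le\ell)$ for $0\le\ell\le L$, and extend it by $F_{\ell+L}=F_\ell+1$. For $\xi\in\mathbb R$, let $i(\xi)$ be the integer with $F_{i(\xi)-1}\le\xi<F_{i(\xi)}$. Then $i(\xi)\le\ell$ if and only if $\xi<F_\ell$, and $i(\xi+1)=i(\xi)+L$. If $\xi$ is uniform on any interval of length one, then $i(\xi)$ modulo $L$ has the law of $I$.

Let $p_\ell(\xi)=\mathbb P(\ell\in T\mid I\equiv i(\xi)\bmod L)$. Then
$$\mathbb E\,m_I(T)=\int_0^1\sum_{\ell=i(\xi)}^{i(\xi)+L-1}\frac{\mu_\ell\,p_\ell(\xi)}{h_{i(\xi)}}\,d\xi=\sum_{\ell=1}^L\mu_\ell\int_{F_\ell-1}^{F_\ell}\frac{p_\ell(\xi)}{h_{i(\xi)}}\,d\xi .$$
For the second equality, note that $i(\xi)\le\ell<i(\xi)+L$ is equivalent to $F_\ell-1\le\xi<F_\ell$. Both this region and the summand are invariant under $(\xi,\ell)\mapsto(\xi+1,\ell+L)$. We may therefore normalize $\ell$ to $[L]$ instead of normalizing $\xi$ to $[0,1)$.

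In the last integral, $1/h_{i(\xi)}$ is positive and nondecreasing. Also $0\le p_\ell\le1$, and $p_\ell$ integrates to $\mathbb P(\ell\in T)\ge1-\delta$. So the integral does not increase if we replace $p_\ell(\xi)$ by
$$\mathbb I\{\xi<F_\ell-\delta\}=\mathbb I\{i(\xi+\delta)\le\ell\}.$$
This indicator has the same invariance. Returning to the first form and using the identity from Step 1, we get
$$\mathbb E\,m_I(T)\ge\int_0^1\psi(t(\xi))\,d\xi,\qquad t(\xi)=t_{i(\xi),\,i(\xi+\delta)} .$$

The function $\nu(\xi)=-\log_Kh_{i(\xi)}$ satisfies $\nu(\xi+1)=\nu(\xi)+1$. Hence
$$\int_0^1t(\xi)\,d\xi=\int_0^1\big(\nu(\xi+\delta)-\nu(\xi)\big)d\xi=\int_0^\delta\big(\nu(\xi+1)-\nu(\xi)\big)d\xi=\delta .$$
It remains to show that $\int_0^1H(t(\xi))\,d\xi\ge0$, where $H(t)=\Phi\psi(t)+ct-1$.

**Step 4: cycles.** The function $H$ is convex. By the definition of $\Phi$, we have $H(k/n)\ge0$ for $0\le k<n\le L$. Also $H(1)=c-1\ge0$.

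Form a directed multigraph on the residues modulo $L$. For each $i\in[L]$ and $i\le j\le i+L$, it has an edge of length $t_{ij}$ from the residue of $i$ to that of $j$. Give this edge a flow equal to the measure of
$$\{\xi\in[0,1):\ i(\xi)=i,\ i(\xi+\delta)=j\}.$$
At vertex $\ell$, both inflow and outflow equal $\mathbb P(I=\ell)$. So the flow is a nonnegative combination of simple cycles.

A simple cycle has $n\le L$ edges. It lifts to an integer path from some $i$ to $i+kL$, where $0\le k\le n$. Since $t_{i+L,j+L}=t_{ij}$, its total length telescopes to $\log_K(h_i/h_{i+kL})=k$. By Jensen's inequality, the sum of $H$ over its edge lengths is at least $nH(k/n)\ge0$. Adding over the cycles gives $\int_0^1H(t(\xi))\,d\xi\ge0$. $\square$

### A.6 Proof of Theorem 5.2

Condition on everything except $U$. Put $T_y=\{\ell:y\in\mathcal A_\ell(x)\}$ and $\phi_y=(1-c\sum_{\ell\notin T_y}w_\ell)_+$. The vote includes $y$ exactly when $U>1-\phi_y$. Therefore
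$$\mathbb E_U|\mathcal V_w(x)|_\ell=\sum_{\text{level-}\ell\text{ groups }g}\ \max_{y\in g}\phi_y . \tag{4}$$
In particular, $N_\ell(\mathcal V_w)$ is continuous and convex in $w$.

**Reduction to weighted sums.** Let $\rho>0$, and suppose that for every positive vector $\mu$ there is a $w$ with
$$\sum_\ell\mu_\ell N_\ell(\mathcal V_w)\le\rho\sum_\ell\mu_\ell N_\ell(\mathcal A_\ell). \tag{5}$$
Consider $f(w,\gamma)=\sum_\ell\gamma_\ell N_\ell(\mathcal V_w)/N_\ell(\mathcal A_\ell)$. Taking $\mu_\ell=\gamma_\ell/N_\ell(\mathcal A_\ell)$ shows that $\min_wf\le\rho$ for positive probability vectors $\gamma$. By continuity, this holds for all probability vectors. The minimax theorem then gives one $w$ with $N_\ell(\mathcal V_w)\le\rho N_\ell(\mathcal A_\ell)$ for all $\ell$.

**Upper bound.** Given $\mu$, take $w$ from Lemma 5.1. Order the labels by decreasing $\phi_y$, breaking ties by index, and call the first label of a group its *leader*. Set $b^y_\ell=1$ if $y$ leads its level-$\ell$ group, and $b_\ell^y=1/K$ otherwise. A leader also leads at every finer level, so $b^y$ is admissible in (2). By (4) and (2),
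$$\sum_\ell\mu_\ell\,\mathbb E_U|\mathcal V_w(x)|_\ell\le\sum_y\phi_y\sum_\ell\mu_\ell b^y_\ell\le\Phi\sum_\ell\mu_\ell\sum_{y\in\mathcal A_\ell(x)}b^y_\ell .$$
Within one level-$\ell$ group, the numbers $b^y_\ell$ sum to at most $1+(K-1)/K$. So the inner sum is at most $(2-1/K)|\mathcal A_\ell(x)|_\ell$. Taking expectations proves (5) with $\rho=(2-1/K)\Phi$. Choosing each $\mathcal A_\ell$ optimal for its level gives the upper bound on $R_{K,L}(c)$.

**Lower bound.** Lemma 4.2 covers every positive term with $k\ge1$ in the definition of $\Phi$. The terms with $k=0$ equal $1$. A problem with a single class has ratio $(1-c\alpha)/(1-\alpha)$, which tends to $1$ as $\alpha\to0$. $\square$

### A.7 Proof of Corollary 5.3

For fixed $t<1$, we have $1/\psi(t)=(1+o(1))K^t$ as $K\to\infty$. Hence $\Phi=(1+o(1))(1-c\varphi)K^\varphi$. Also, $\varphi=0$ exactly when $c\ge L$. Theorem 5.2 now gives part 1.

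For part 2, continuity gives $\sup_L\Phi=\sup_{0\le t<1/c}(1-ct)/\psi(t)$. Put $z=K^{1/c}$. For such $t$ we have $1\le K^t<z\le K$, so
$$z^{ct}=K^t\le\frac1{\psi(t)}=K^t\,\frac{K-1}{K-K^t}\le K^t\,\frac{z-1}{z-K^t}=\frac{z-1}{z^{1-ct}-1}\le\frac{z-1}{(1-ct)\ln z}.$$
Thus $\sup_L\Phi\le\Lambda$. If $\ln z\ge1$, the choice $ct=1-1/\ln z$ gives $\sup_L\Phi\ge z/(e\ln z)\ge\Lambda/e$. If $\ln z<1$, then $\Lambda\le e-1$, while $\Phi\ge1$. Theorem 5.2 completes the proof. $\square$

### A.8 Proof of Theorem 5.4

Put $\varepsilon=2-c$, and let $\rho$ be the claimed value. Then
$$\rho(\rho-1)=\frac{(K-1)\varepsilon^2}{4},\qquad 2\rho\ge\varepsilon(1+\sqrt K).$$

**Upper bound.** By scaling, it suffices to verify (5) for weights $(\mu,1)$ with $\mu>0$. The AM–GM inequality gives
$$\frac{\rho}{\mu+1}+\frac{(\rho-1)(\mu+1)}{K-1}\ge\varepsilon$$
and
$$\frac{\rho}{\mu+1}+\frac{\rho\mu}{\mu+K}=\rho\Big(1-\frac{K-1}{1+K+\mu+K/\mu}\Big)\ge\frac{2\rho}{1+\sqrt K}\ge\varepsilon .$$
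So there are $p,q\ge0$ with $p+q=\varepsilon$ such that
$$q(\mu+1)\le\rho,\qquad p(K-1)\le(\rho-1)(\mu+1),\qquad p(\mu+K)\le\rho\mu .$$

Take $w_1=(1-q)/c$ and $w_2=(1-p)/c$, which are nonnegative and sum to one. The vote includes labels of $\mathcal A_1\cap\mathcal A_2$, $\mathcal A_1\setminus\mathcal A_2$ and $\mathcal A_2\setminus\mathcal A_1$ with probabilities $1$, $p$ and $q$. It includes no other label.

Suppose that a group has $i$, $j$ and $d$ labels of these three kinds. We bound its expected contribution to $\mu|\mathcal V_w(x)|_1+|\mathcal V_w(x)|$.

- If $i\ge1$, it is at most $\mu+i+p(K-1)+qd\le\rho(\mu+i+d)$.
- If $i=0$, it is at most $p(\mu+K)\mathbb I\{j>0\}+q(\mu+1)d\le\rho(\mu\,\mathbb I\{j>0\}+d)$.

In both cases, the right side is $\rho$ times the group's contribution to $\mu|\mathcal A_1(x)|_1+|\mathcal A_2(x)|$. Summing over the groups and taking expectations proves (5).

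**Lower bound.** For $\varepsilon=0$, use $R_{K,2}\ge\Phi\ge1$. Otherwise put $\theta=\varepsilon(K-1)/(2\rho)$. Then $0<\theta\le K-1$ and $1+\theta\varepsilon/2=\rho$.

Let $X$ be constant. Take $m$ groups, each with one *heavy* class and $K-1$ *light* classes, together with $\lceil\theta m\rceil$ singleton groups. The heavy, light and singleton classes have total probabilities $1-2\alpha$, $\alpha$ and $\alpha$, spread uniformly within each kind. Omitting the singletons gives $N_1^*\le m$. Omitting the light classes gives $N_2^*\le m+\lceil\theta m\rceil$.

Let a $c\alpha$-valid predictor contain expected fractions $x$, $y$ and $z$ of the singleton, light and heavy classes. Validity gives $x+y\ge\varepsilon$ and $z\ge1-2\alpha/(1-2\alpha)$. Moreover,
$$N_1\ge m(z+\theta x),\qquad N_2\ge m\big(z+\theta x+(K-1)y\big).$$
As $m\to\infty$ and $\alpha\to0$, the two ratios are therefore at least
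$$1+\theta x-o(1)\qquad\text{and}\qquad\frac{1+\theta x+(K-1)y}{1+\theta}-o(1).$$

If $x\ge\varepsilon/2$, the first is at least $\rho-o(1)$. If $x\le\varepsilon/2$, then $y\ge\varepsilon-x$ and $\theta\le K-1$ show that the numerator of the second is at least
$$1+(\theta+K-1)\varepsilon/2=\rho(1+\theta).$$
In either case, one of the ratios is at least $\rho-o(1)$. $\square$
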